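# A Finite-Precision Perspective on Eigenvector Canonicalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization removes the sign and basis ambiguity of Laplacian eigenvectors by choosing one basis of each eigenspace. Under permutation equivariance, some inputs admit no such choice. Ma et al. (2024) design algorithms that handle more of the remaining inputs, and in the sign case all of them, assuming exact eigenvectors. We determine how much precision this requires. For a $d$-dimensional eigenspace of an unweighted graph with $n$ nodes and maximum degree $\Delta$, where $3\le\Delta\le cn/d$, the worst case is $\Theta(n^2\log\Delta/d)$ bits. Below this precision, a canonicalizable input cannot be told apart from an uncanonicalizable one, so the lower bound applies to every permutation-equivariant canonicalization. It holds even when the eigenvalue is well separated from the rest of the spectrum. A single eigenvector of a tree of maximum degree three can need $\Theta(n^2)$ bits, and the Fiedler vector of a regular graph can need $\Omega(n^2)$ bits.

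## 1 Introduction

Laplacian eigenvectors are a standard positional encoding for graphs. They are defined only up to a choice of sign or basis, which a model should ignore while remaining equivariant to permutations of the nodes. Invariant networks such as SignNet [3] build this into the architecture. Canonicalization [1, 2, 4] instead fixes the choice in pre-processing.

Ma et al. [1] organize these methods around *canonicalizability*, the property that an input admits a single canonical form. They show that their MAP-full algorithm is optimal for signs. They also introduce Orthogonal Axis Projection (OAP) for bases, and reduce SignNet to a canonicalization.

These results concern exact inputs, whereas an eigensolver returns an approximation. The pseudo-code of [1] accordingly replaces its zero tests by a tolerance. Canonicalizations are known to be discontinuous in general [5], but only finitely many graphs have $n$ nodes. One might therefore hope for a better algorithm whose discontinuities stay well away from their eigenvectors.

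We show that there is no such algorithm. We define the *margin* of an eigenspace as its distance to the uncanonicalizable inputs, and determine its smallest nonzero value up to a constant in the exponent.

| Graphs with at most $n$ nodes | Eigenspace | Worst-case $\log_2(1/\text{margin})$ |
|---|---|---|
| all | dimension $d\le\sqrt n$ | $\Theta(n^2\log n/d)$ |
| maximum degree $\Delta\ge3$ | dimension $d\le cn/\Delta$ | $\Theta(n^2\log\Delta/d)$ |
| trees | dimension $d\le cn$ | $\Theta(n^2/d)$ |
| regular | Fiedler vector | $\Omega(n^2)$ and $O(n^2\log n)$ |

To our knowledge, no bounds on the margin have been published. The extremal examples we know for graph eigenvector entries and for inverses of 0/1 matrices have exponents of order $n\log n$ [10, 11]. Proofs are in Appendix A, and related work is discussed in Appendix B.

## 2 Preliminaries

Graphs are simple, unweighted and connected, with at least two nodes. Norms are Euclidean for vectors and spectral for matrices.

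### 2.1 Laplacian Eigenvectors

Let $A$ and $D$ be the adjacency and degree matrices. As in [1], the Laplacian is $L=I-\hat A$, where $\hat A=D^{-1/2}AD^{-1/2}$. Its eigenvectors for the eigenvalue $1-\mu$ are the vectors $u=D^{1/2}x$ with $Ax=\mu Dx$. We represent an eigenspace by a matrix $U\in\mathbb R^{n\times d}$ with orthonormal columns, and write $\mathscr P=UU^\top$. The case $d=1$ is sign ambiguity.

### 2.2 Canonicalizability and Margin

A canonicalization assigns to $U$ a nonempty set $\mathcal C(U)\subseteq\{UQ:Q\in O(d)\}$. It must satisfy $\mathcal C(UQ)=\mathcal C(U)$, and $\mathcal C(\Pi U)=\Pi\,\mathcal C(U)$ for every permutation matrix $\Pi$. Following the characterization in [1, 2], we call $U$ *uncanonicalizable* if

$$\Pi U=UQ\quad\text{for some permutation matrix }\Pi\text{ and some orthogonal }Q\ne I.$$

At such an input, $\mathcal C(U)$ cannot be a single matrix. We define

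$$\operatorname{margin}(U)=\inf\{\|U-\tilde U\|:\ \tilde U^\top\tilde U=I,\ \tilde U\text{ is uncanonicalizable}\}.$$

Any error smaller than the margin preserves canonicalizability, and a larger error can destroy it. Thus $\log_2(1/\operatorname{margin}(U))$ is the number of bits of precision that $U$ needs.

## 3 The Margin: A Quantitative View of Canonicalizability

We first bound the margin from below, then show that the bound is attained, and then draw the consequences for algorithms and networks.

### 3.1 Sufficient Precision

**Theorem 3.1.** *Let $U$ represent a $d$-dimensional Laplacian eigenspace of a graph with $n$ nodes and average degree at most $\Delta$. Put $\eta=(2\Delta^2)^{-2n^2/d}$. Any two distinct numbers among $0$ and the minors of $\mathscr P$ differ by at least $\eta/2$. If $U$ is canonicalizable, then $\operatorname{margin}(U)\ge\eta/8$.*

The OAP hash compares entries of $\mathscr P$, and Algorithm 2 of [1] tests whether principal minors of $\mathscr P$ vanish. So $O(n^2\log\Delta/d)$ bits suffice for these tests. For trees we may take $\Delta=2$.

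### 3.2 Necessary Precision

**Theorem 3.2.** *There are absolute constants $c,C_0>0$ with the following property. Let $\Delta\ge3$, $d\ge1$ and $n\ge C_0d\Delta$, and put $\delta=\Delta^{-cn^2/d}$. Some graph with at most $n$ nodes and maximum degree at most $\Delta$ has a Laplacian eigenspace $U$ of dimension $d$ such that:*

1. *its eigenvalue is at distance at least $\Delta^{-C_0}$ from every other eigenvalue;*
2. *$U$ is canonicalizable;*
3. *$\|U-\tilde U\|\le\delta$ for some orthonormal $\tilde U$ with $\Pi\tilde U=\tilde UQ$, where $\Pi$ is a permutation matrix and $Q^2=I\ne Q$;*
4. *some row of $U$ is nonzero and has norm at most $\delta$.*

*For $\Delta=3$ the graph is a tree.*

Theorems 3.1 and 3.2 give the first three rows of the table. For the first row, apply Theorem 3.2 with $\Delta=\lfloor n/(C_0d)\rfloor$. Item 4 shows that the zero tests in Algorithms 1 and 2 of [1] need this precision too, when the small row comes first.

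### 3.3 Consequences for Canonicalizations and Invariant Networks

The obstruction already appears between two exact eigenbases of the same graph.

**Corollary 3.3.** *Let $U$ be as in Theorem 3.2. A relabelling of the graph has an eigenbasis $U'$ for the same eigenvalue such that $\|U-U'\|\le2\delta$ and the following holds. If $h$ is basis invariant and permutation equivariant, and $h(U)$ is within $1/2$ of some orthonormal basis of the eigenspace, then*

$$\|h(U)-h(U')\|\ge1-2\delta .$$

Every canonicalization is therefore either suboptimal at $U$ or has Lipschitz constant $\Delta^{\Omega(n^2/d)}$. For $d=1$ this also limits the equivalence between sign-invariant networks and MAP in [1, Theorem 3.4]. A SignNet encoder that approximates MAP on the eigenvectors of trees must have Lipschitz constant $2^{\Omega(n^2)}$.

Permutation equivariance is essential here. Without it, one can choose the sign by the inner product with a Gaussian vector. For each fixed $u$, that choice survives all errors of size $\varepsilon$ with probability $1-O(\varepsilon\sqrt n)$.

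## 4 Constructing Nearly Uncanonicalizable Eigenvectors

The construction has three stages:

- A *seed* with $O(m)$ nodes produces a number of size $\Delta^{-\Omega(m)}$.
- A *comb* raises that number to a power of order $m$.
- A chain of $O(d)$ copies raises it further, to a power of order $d$.

Taking $m$ of order $n/d$ gives the exponent $n^2/d$.

We write $X\lesssim Y$ for $X\le\Delta^{O(1)}Y$, with an absolute constant in the exponent. "Large $m$" means larger than an absolute constant.

### 4.1 Seeds

Let $\Gamma$ be a graph with at most $8m$ nodes, two of which are distinct *ports* $r,r'$. Let $W$ be its degree matrix with $1$ added at each port, and suppose that $W\preceq\Delta I$ and $W_{rr}\le\Delta-1$. We call $\Gamma$ a *seed at $\theta$* if $M=A-\theta W$ satisfies:

- **(S1)** $M$ is invertible.
- **(S2)** $\|x\|\lesssim\|Mx\|+|x_r|$ for all $x$.
- **(S3)** Some $v$ has $v_r=|v_{r'}|=1$, $\|v\|\lesssim1$ and $\|Mv\|\lesssim\Delta^{-m/4}$.

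**Lemma 4.1.** *(a) For $\Delta=3$ and $m\ge2$, some tree is a seed at $\theta=1/\sqrt2$. (b) Let $q\ge4$ be a power of two that divides $m$, and let $\Delta=q+3$. Then there is a seed at $\theta=0$.*

### 4.2 Combs

Attach a new path $z_1,\dots,z_m$ to the port $z_0=r'$. Hang a *tooth* from each of $z_1,\dots,z_m$. A tooth is a leaf if $\theta=0$, and a path with two nodes if $\theta=1/\sqrt2$. Call the resulting graph $Y$, and let $s$ be the leaf of the last tooth. Extend $W$ to $Y$ by the degrees of the new nodes.

The seed creates an eigenvalue $\mu$ very close to $\theta$. The teeth then make its eigenvector shrink by a factor $O(|\mu-\theta|)$ at each step of the path.

**Lemma 4.2.** *For large $m$ there are $\mu$ and $y$ with $A_Yy=\mu Wy$, $|\mu-\theta|\le\Delta^{-m/5}$, $y_r=1$ and $\|y\|\lesssim1$, such that $\tau=y_s$ satisfies*

$$0<|\tau|\le\Delta^{-m^2/6}.$$

*Moreover, for all $x$,*

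$$\|x-x_ry\|\lesssim\|(A_Y-\mu W)x\|.\tag{1}$$

*If $\theta=0$, the statement also holds with $W$ replaced by $I$.*

### 4.3 From a Small Entry to a Small Margin

We now connect copies of $Y$ through new nodes called *hubs*.

- To *attach* a copy to a hub, join its node $r$ to the hub by an edge.
- To *extend* a copy, create a new hub and attach a new copy to it. Then identify the node $r$ of the new copy with the node $s$ of the old one. The new copy is called *tied*, and all other copies are *free*.
- To grow an *arm of length $k$* at a hub, attach a free copy to the hub. Then repeat the following step $k$ times: extend the latest free copy, and attach a new free copy to the new hub.

An arm of length $k$ has $2k+1$ copies and $k$ identifications.

> **Algorithm 1: The graph $G$ of Theorem 3.2**
>
> 1. Create a hub $h_0$ and grow two *long arms* at it, of lengths $d+1$ and $d+2$.
> 2. If $d\ge2$, grow a third arm at $h_0$, of length $d-1$. Call its free copies $F_1,\dots,F_d$ and its new hubs $h_1,\dots,h_{d-1}$.
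> 3. For $1\le j\le d-2$, attach a further free copy $Z_j$ to $h_j$.

**Sign ambiguity.** For $d=1$, the eigenvector has opposite values on the two long arms, except at the last step of the longer one. There its entries have order $\tau^3$. The number of nonzero entries is odd, so no permutation negates the vector exactly.

**Basis ambiguity.** The third arm and the copies $Z_j$ supply the other $d-1$ dimensions. They are linked along a path, which prevents any symmetry among them.

### 4.4 The Lowest Eigenvectors

Positional encodings usually keep only the $k$ lowest nontrivial eigenvectors, and some canonicalizations treat these jointly [4]. The obstruction persists in this setting.

**Theorem 4.3.** *Fix $k\ge1$. There are regular graphs with arbitrarily many nodes $n$ such that the following holds. The $k$ smallest nonzero Laplacian eigenvalues are simple, and each is at distance $\Omega_k(1/n)$ from all other eigenvalues. Their unit eigenvectors $u_1,\dots,u_k$ are each canonicalizable. Some permutation matrix $\Pi$ with $\Pi^2=I$ satisfies*

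$$\|\Pi u_1+u_1\|\le2^{-\Omega_k(n^2)},\qquad \Pi u_j=u_j\quad(2\le j\le k).$$

Normalizing $u_1-\Pi u_1$ shows that the Fiedler vector $u_1$ has margin $2^{-\Omega(n^2)}$. Since $\Pi$ fixes $u_2,\dots,u_k$, these vectors do not help in choosing its sign.

## 5 Conclusion and Discussion

We determined the worst-case precision of permutation-equivariant canonicalization in terms of the size, the degree and the multiplicity. Because the lower bound is a property of the inputs, no improvement of MAP or OAP can avoid it.

The bound concerns methods that read only the given eigenvectors and their eigenvalues. A method that also reads the graph can break the near-symmetry combinatorially. Our constants are not optimized, and we make no claim about graphs of benchmark size. For the Fiedler vector, a factor $\log n$ remains between the bounds.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

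Let $\mu$ be the eigenvalue of $\hat A$ on $U$, and let $p(z)=\det(zD-A)\in\mathbb Z[z]$. The roots of $p$ lie in $[-1,1]$, and its leading coefficient is $\kappa=\det D\le\Delta^n$. For an integer polynomial $g$, the polynomial $g^{[j]}=g^{(j)}/j!$ also has integer coefficients.

Let $f$ be the primitive integer minimal polynomial of $\mu$, with leading coefficient $f_0>0$. By Gauss's lemma, $f^d$ divides $p$ in $\mathbb Z[z]$. Hence $\deg f\le n/d$ and $f_0\le\kappa^{1/d}$. Each root $\nu$ of $f$ is an eigenvalue of multiplicity exactly $d$. It satisfies $0<|p^{[d]}(\nu)|\le\kappa2^n$, and its projector is

$$\mathscr P_\nu=\lim_{z\to\nu}(z-\nu)\,D^{1/2}(zD-A)^{-1}D^{1/2}.$$

Minors of $\mathscr P_\nu$ of order above $d$ vanish. Let $S,T$ be index sets of size $j\le d$. By Jacobi's identity, the $(S,T)$ minor of $(zD-A)^{-1}$ is $\pm g(z)/p(z)$, where $g$ is a complementary minor of $zD-A$. Since the limit above exists, $g$ vanishes at $\nu$ to order at least $d-j$. Therefore

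$$\big(\det(\mathscr P_\nu)_{S,T}\big)^2=\prod_{i\in S}D_{ii}\prod_{i\in T}D_{ii}\cdot\frac{g^{[d-j]}(\nu)^2}{p^{[d]}(\nu)^2}.$$

Let each of $a,b$ be zero or a minor of $\mathscr P$. Then $a^2-b^2=F(\mu)/p^{[d]}(\mu)^2$ for some $F\in\mathbb Z[z]$ of degree at most $2n$. At every root $\nu$ of $f$, the same expression is a difference of two numbers in $[0,1]$.

If $a^2\ne b^2$, then $f_0^{2n}\prod_\nu F(\nu)$ is a nonzero integer, being a resultant times a power of $f_0$. Hence

$$|a^2-b^2|\ \ge\ \prod_\nu\frac{|F(\nu)|}{p^{[d]}(\nu)^2}\ \ge\ \kappa^{-2n/d}(\kappa2^n)^{-2n/d}\ \ge\ \eta,$$

and so $|a-b|\ge\eta/2$. If $a=-b\ne0$, apply this bound to the pair $a,0$.

Now let $U$ be canonicalizable, and suppose that $\Pi\tilde U=\tilde UQ$ with $\varepsilon=\|U-\tilde U\|<\eta/8$. The matrix $\Pi$ commutes with $\tilde U\tilde U^\top$, so $\|\Pi\mathscr P\Pi^\top-\mathscr P\|\le4\varepsilon<\eta/2$. The separation of entries forces $\Pi\mathscr P\Pi^\top=\mathscr P$. Canonicalizability then gives $\Pi U=U$. Thus, for every $k$,

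$$\|Q^k-I\|=\|\Pi^k\tilde U-\tilde U\|\le2\varepsilon<1.$$

An eigenvalue of $Q$ other than $1$ would have a power with nonpositive real part. Hence $Q=I$, and $\tilde U$ is canonicalizable. ∎

### A.2 Proof of Lemma 4.1

We repeatedly use the following fact. If $x_{j+1}=\rho x_j+e_j$ with $|\rho|\le1/\sqrt2$, then $\|x\|=O(|x_1|+\|e\|)$, uniformly in the length of the sequence.

**(a)** Take the path

$$a_1,p_1,c_1,a_2,p_2,c_2,\dots,c_{m-1},a_m,p_m.$$

Hang a leaf $\ell_j$ from $a_j$ for each $j\ge2$, and hang two leaves $r,r'$ from $a_1$. This tree has $4m$ nodes. Both ports have weight $2$, and $2\theta^2=1$.

We denote the value of $x$ at a node by the name of the node, and put $c_0=0$. The symbol $\doteq$ means equality up to a bounded linear combination of boundedly many nearby entries of $Mx$.

The rows of $M$ at the pendant nodes give $r\doteq r'\doteq\theta a_1$ and $\ell_j\doteq2\theta a_j$. The row at $a_j$ then gives

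$$\theta a_j\doteq p_j+c_{j-1}\qquad(1\le j\le m).$$

The remaining rows say that $a_j+c_j\doteq2\theta p_j$ and $p_j+a_{j+1}\doteq2\theta c_j$ for $j<m$, and that $a_m\doteq\theta p_m$. Eliminating the $a_j$ yields

$$p_1\doteq r,\qquad p_{j+1}\doteq-\theta p_j,\qquad c_{m-1}\doteq-p_m/2,\qquad c_{j-1}\doteq-\theta c_j\qquad(1\le j<m).$$

Run the recurrence for $p$ forwards and the one for $c$ backwards. This gives (S2).

If $Mx=0$, the relations are exact. Then $c_0=0$ forces all $c_j=0$, hence $p_m=0$, hence $x=0$. This gives (S1).

For (S3), take $c_j=0$, $p_j=(-\theta)^{j-1}$, $a_j=2\theta p_j$, $\ell_j=2p_j$ and $r=r'=1$. The only nonzero entry of $Mv$ is at $p_m$, and its modulus is $\theta^m\le3^{-m/4}$.

**(b)** Let $K$ be the $m\times m$ block-diagonal matrix whose blocks are the Sylvester–Hadamard matrix of order $q$. Thus $K=K^\top$ and $K^2=qI$. Let $S$ be the shift given by $(Sx)_1=0$ and $(Sx)_i=x_{i-1}$. Define a symmetric matrix $N$ on $(\mathbb R^m)^4$, with entries in $\{0,\pm1\}$, by

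$$N(\omega,\beta,\xi,\zeta)=\big(\xi+K\zeta,\ \ SK\xi+\zeta-\beta_1e_1,\ \ \omega+KS^\top\beta,\ \ K\omega+\beta\big).$$

The graph $\Gamma$ has two nodes $i^+,i^-$ for each coordinate $i$. Join $i^\pm$ to $j^\pm$ if $N_{ij}=1$, and to $j^\mp$ if $N_{ij}=-1$. The only nonzero diagonal entry gives one edge, between the two nodes of $\beta_1$. The ports are the two nodes of $\zeta_m$.

All degrees are at most $q+1$. The support graph of $N$ is connected and the edge at $\beta_1$ joins the two sheets, so $\Gamma$ is connected. Its adjacency matrix $M$ acts as $N$ on functions that are odd under $i^+\leftrightarrow i^-$. On even functions it acts as the entrywise absolute value $|N|$.

*Odd functions.* Let $x=(\omega,\beta,\xi,\zeta)$. Eliminating $\xi$ and $\omega$ shows that both

$$(I-qS)\zeta-\beta_1e_1\qquad\text{and}\qquad(I-qS^\top)\beta$$

have norm $\lesssim\|Nx\|$. Up to these errors, $\zeta_{i-1}=\zeta_i/q$, $\beta_1=\zeta_1$ and $\beta_{i+1}=\beta_i/q$. Hence $\|x\|\lesssim\|Nx\|+|\zeta_m|$. If $Nx=0$, the invertibility of $I-qS$ gives $\beta=0$, then $\zeta=0$, and so $x=0$.

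Now take $\omega=\beta=0$, $\zeta_i=q^{i-m}$ and $\xi=-K\zeta$. Then $\|Nx\|=q^{1-m}$, which gives (S3).

*Even functions.* Since $|K|^2=q|K|$, the same elimination produces $R\zeta+\beta_1e_1$ and $R^\top\beta$, where $R=I-qS|K|$. Let $\sigma_k$ be the sum of $\zeta$ over the $k$-th block, with $\sigma_0=0$. The sum of $R\zeta$ over that block is

$$(1-q(q-1))\sigma_k-q\sigma_{k-1}.$$

As $q(q-1)-1\ge q+1$, we get $\|\sigma\|\le\sqrt q\,\|R\zeta\|$. The identity $\zeta=R\zeta+qS|K|\zeta$ now gives $\|\zeta\|\lesssim\|R\zeta\|$. So $R$, $R^\top$ and $|N|$ all have inverses of norm $\lesssim1$.

Splitting a function into its even and odd parts gives (S1) and (S2). ∎

### A.3 Proof of Lemma 4.2

*Step 1: $M_Y=A_Y-\theta W$ also satisfies (S1)–(S3).* Let $f=M_Yx$. If the tooth at $z_j$ is a leaf $a$, its row says $x_{z_j}=f_a$. If the tooth is a path $z_j,a,b$, its rows say

$$x_{z_j}+x_b-2\theta x_a=f_a,\qquad x_a-\theta x_b=f_b,$$

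so $x_{z_j}=f_a+2\theta f_b$. In both cases $f$ controls $x$ on $z_1,\dots,z_m$.

On the seed we have $Mx_\Gamma=f_\Gamma-x_{z_1}e_{r'}$, to which (S1) and (S2) apply. The row at $z_j$ then determines $x_a$, and the row at $b$ determines $x_b$. This proves (S1) and (S2) for $Y$.

For (S3), extend $v$ to the first tooth by $v_a=-v_{r'}$ and, if $b$ is present, $v_b=v_a/\theta$. Extend it by zero elsewhere. All new entries of $M_Yv$ vanish.

*Step 2: the eigenvalue.* Apply the symmetric matrix $W^{-1/2}M_YW^{-1/2}$ to $W^{1/2}v$. By (S3), it has an eigenvalue $\mu-\theta$ of modulus $\lesssim\Delta^{-m/4}$. By (S1), this eigenvalue is nonzero.

For large $m$ we have $10|\mu-\theta|\le\Delta^{-m/5}$, and the term $(\mu-\theta)Wx$ can be absorbed in (S2). This gives

$$\|x\|\lesssim\|(A_Y-\mu W)x\|+|x_r|.$$

A nonzero solution of $A_Yy=\mu Wy$ can therefore be scaled so that $y_r=1$, and then $\|y\|\lesssim1$. Applying the inequality to $x-x_ry$ gives (1). Taking $x=v$ in (1) gives $\|v-y\|\lesssim\Delta^{-m/4}$, so $y_{r'}\ne0$.

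*Step 3: decay.* Write $y_j=y_{z_j}$ and $y_{m+1}=0$. By the tooth equations, the first node of the $j$-th tooth has value $gy_j$, where

$$g=\frac1\mu\quad(\theta=0),\qquad g=\frac{\mu}{2\mu^2-1}\quad(\theta=1/\sqrt2).$$

The second node, if present, has value $gy_j/\mu$. In both cases $|g|\ge1/(5|\mu-\theta|)\ge2\Delta^{m/5}$ for large $m$. The equation at $z_j$ is

$$y_{j-1}=(\mu W_{z_jz_j}-g)\,y_j-y_{j+1}.$$

If $y_m=0$, then $y_0=y_{r'}=0$, which is false. Hence $y_m\ne0$ and $\tau\ne0$.

Downward induction on $j$ gives $|y_{j-1}|\ge(|g|-4)|y_j|\ge|g||y_j|/2$. Therefore, for large $m$,

$$|\tau|\le2|g||y_m|\le4|y_{m-1}|\le4\Delta^{-m(m-1)/5}\|y\|\le\Delta^{-m^2/6}.$$

When $\theta=0$, the matrix $M_Y$ does not involve $W$, and each step also applies to $W=I$. ∎

### A.4 Proof of Theorem 3.2

We work with the value of $\Delta$ from Lemma 4.1 and with large $m$, and choose the parameters at the end.

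The graph $G$ of Algorithm 1 contains $7d+5\le12d$ copies of $Y$, each with at most $11m$ nodes. It has one more hub than it has identifications, so it has at most $133dm$ nodes. Hubs have degree at most $3$. The degree of any other node is the sum of the $W$-weights of the one or two nodes of copies that it represents, which is at most $\Delta$. If $Y$ is a tree, so is $G$.

**The eigenspace.** Give each copy $i$ an amplitude $\alpha_i$, and impose two kinds of equation:

- At each hub, the amplitudes of the attached copies sum to zero.
- At each identification, $\alpha_{\rm new}-\tau\alpha_{\rm old}=0$.

Write this system as $\Phi\alpha=0$. For a solution $\alpha$, let $x(\alpha)$ equal $\alpha_iy$ on copy $i$ and zero on the hubs. This function is well defined and satisfies $Ax=\mu Dx$. At an identified node, the equation is the sum of the equations of the two copies.

Along a long arm with first amplitude $a$, the two copies added at step $k$ have amplitudes $\pm\tau^ka$. The hub $h_0$ contributes one free parameter if $d=1$, and two otherwise. Each $Z_j$ contributes one more. Thus $\dim\ker\Phi=d$.

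**Item 1.** If $\tau$ is replaced by $0$, then $\Phi$ becomes block diagonal, with one block for each hub. Each block is one of

$$\begin{pmatrix}1&1\end{pmatrix},\quad\begin{pmatrix}1&1&1\end{pmatrix},\quad\begin{pmatrix}1&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&1&1\\1&0&0\end{pmatrix}.$$

These have full row rank, and restoring $\tau$ changes $\Phi$ by $|\tau|$ in norm. Hence, for all $\psi$ and $\alpha$,

$$\|\psi\|=O(\|\Phi^\top\psi\|),\qquad\operatorname{dist}(\alpha,\ker\Phi)=O(\|\Phi\alpha\|).\tag{2}$$

Let $x$ be any function on $G$, and put $f=(A-\mu D)x$. Let $x^i$ be the restriction of $x$ to copy $i$, and put $g^i=(A_Y-\mu W)x^i$. Define a vector $\psi$, indexed by the rows of $\Phi$, as follows. At a hub $h$, put $\psi_h=x_h$. At an identification $v$, put $\psi_v=g^{\rm old}_s$. Then

$$g^i=f^i-(\psi_h+\psi_v)e_r+\psi_{v'}e_s.$$

Here $h$ is the hub of copy $i$, and $v,v'$ are the identifications at its nodes $r,s$. Terms for absent identifications are omitted. The vector $f^i$ is the restriction of $f$ to the copy, with the entry at $s$ set to zero if $v'$ is present.

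Since $y^\top g^i=0$, we obtain $(\Phi^\top\psi)_i=y^\top f^i$. By (2), $\|\psi\|\lesssim\|f\|$, and hence $\sum_i\|g^i\|^2\lesssim\|f\|^2$. Put $\alpha_i=x^i_r$. Then (1) gives

$$\sum_i\|x^i-\alpha_iy\|^2\lesssim\|f\|^2.$$

The entries of $f$ at the hubs, together with the equalities $x^{\rm new}_r=x^{\rm old}_s$, now give $\|\Phi\alpha\|\lesssim\|f\|$. By (2), some $\alpha'\in\ker\Phi$ satisfies

$$\|x-x(\alpha')\|\lesssim\|(A-\mu D)x\|.\tag{3}$$

So the eigenspace consists exactly of the vectors $u(\alpha)=D^{1/2}x(\alpha)$ with $\alpha\in\ker\Phi$. If $x\ne0$ and $Ax=\mu'Dx$ with $\mu'\ne\mu$, then $D^{1/2}x$ is orthogonal to this space, and (3) gives $1\lesssim|\mu'-\mu|$.

**Item 2.** Regard the rows of $U$ as linear functionals on $\ker\Phi$. Group the nonzero rows into *classes* of proportional rows, counted with multiplicity.

Suppose that $\Pi U=UQ$. Then $Q$ permutes the rows, so it permutes the classes and preserves their sizes. If it preserves a class, it acts on that class by $\pm1$. The sign $-1$ pairs off the rows of the class, so it requires the size to be even.

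Let $t\ge2$ be the number of nonzero entries of $y$. Each identification merges two nonzero entries. For $d=1$ there is a single class, of odd size $12t-5$, so $Q=1$.

Now let $d\ge2$. A long arm of length $k$ forms one class, of size $t+k(2t-1)$. Exactly one of the two long arms has odd size, and we let $b_0$ be its first amplitude. For $1\le j\le d-1$, let $b_j$ be the amplitude of $F_j$. The functionals $b_0,\dots,b_{d-1}$ form a basis, and the classes are as follows.

| Functional | Copies | Size |
|---|---|---|
| $b_0$ | one long arm | odd, above $3t-1$ |
| $b_0+b_1$ | the other long arm | even, above $3t-1$ |
| $b_j$ for $1\le j\le d-2$ | $F_j$ and its tied copy | $2t-1$ |
| $\tau b_j+b_{j+1}$ for $1\le j\le d-2$ | $Z_j$ | $t$ |
| $b_{d-1}$ | $F_{d-1}$, its tied copy, and $F_d$ | $3t-1$ |

The class of $b_0$ has an odd size that no other class has, so $Q$ fixes $b_0$.

Suppose that $Q$ fixes $b_0,\dots,b_j$, where $j\le d-2$. Modulo their span, exactly one pair of distinct classes becomes nonzero and proportional. These are the classes of $b_{j+1}$ and $\gamma b_j+b_{j+1}$, where $\gamma\in\{1,\tau\}$ is nonzero. Their sizes differ, so $Q$ preserves each of them. It cannot negate $b_{j+1}$, because $\gamma b_j-b_{j+1}$ is not proportional to $\gamma b_j+b_{j+1}$. Hence it fixes $b_{j+1}$. By induction, $Q=I$.

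**Items 3 and 4.** Let $\tilde G$ be obtained by omitting the last step of the longer arm. For $\alpha\in\ker\Phi$, form $\tilde u(\alpha)$ on $\tilde G$ from the remaining amplitudes and the degrees of $\tilde G$. Pad it with zeros to a vector on $G$.

The vectors $u(\alpha)$ and $\tilde u(\alpha)$ differ only on the two omitted copies, including the identified node. The amplitudes of these copies are $\pm\tau^{d+2}a$, where $|a|\le\|u(\alpha)\|$. Thus

$$\|u(\alpha)-\tilde u(\alpha)\|\lesssim|\tau|^{d+2}\|u(\alpha)\|.$$

Apply the linear map $u(\alpha)\mapsto\tilde u(\alpha)$ to the columns of $U$, obtaining a matrix $V$. Put $\tilde U=V(V^\top V)^{-1/2}$. The singular values of $V$ are within $\|U-V\|$ of $1$. So, for large $m$,

$$\|U-\tilde U\|\le2\|U-V\|\le|\tau|^d\le\Delta^{-dm^2/6}.$$

Let $\Pi$ exchange the two long arms of $\tilde G$ and fix all other nodes. It preserves the column space of $\tilde U$, on which it exchanges the first amplitudes of the long arms. Hence $\Pi\tilde U=\tilde UQ$ with $Q^2=I\ne Q$. This gives item 3.

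The row of $U$ at the node $r$ of the last free copy of the longer arm is nonzero and has norm $\lesssim|\tau|^{d+2}$. This gives item 4.

**Parameters.** If the prescribed degree bound is at most $6$, use Lemma 4.1(a) with $m=\lfloor n/(133d)\rfloor$. Otherwise use Lemma 4.1(b), with $q$ the largest power of two for which $q+3$ is within the bound. Take $m$ to be the largest multiple of $q$ not exceeding $n/(133d)$.

If $C_0$ is large enough, then $m$ is large and $m\ge n/(266d)$. The degree bound used is at least the square root of the prescribed one. The theorem follows. ∎

### A.5 Proof of Corollary 3.3

Put $U'=\Pi UQ$. Since $\Pi\tilde UQ=\tilde U$, we have $\|U-U'\|\le2\delta$. Also,

$$\|\Pi U-U\|\ge\|Q-I\|-2\delta=2-2\delta.$$

Let $Q_0$ be orthogonal with $\|h(U)-UQ_0\|\le1/2$. The symmetries of $h$ give $h(U')=\Pi h(U)$. Therefore

$$\|h(U')-h(U)\|\ge\|(\Pi U-U)Q_0\|-1\ge1-2\delta.\qquad∎$$

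### A.6 Proof of Theorem 4.3

In this proof, constants may depend on $k$, and $m$ tends to infinity through multiples of $4$.

*Step 1: an integer matrix.* Apply Lemma 4.2 with $q=4$ and $W=I$. By (1), $\mu$ is a simple eigenvalue of $A_Y$ at distance $\Omega(1)$ from the others. Since $\mu\to0$, the least eigenvalue of $A_Y^2$ is $\mu^2$, and the next one is $\Omega(1)$.

Conjugate $A_Y^2$ by a diagonal sign matrix so that the eigenvector $y$ becomes nonnegative, and call the result $N_0$. Now $y_r=1$ and $y_s=\tau>0$. Let $N_1$ be the integer matrix of the quadratic form

$$\sum_{i=1}^3(x^i)^\top N_0x^i+(x^1_r+x^2_r)^2+(x^1_s-x^3_r)^2.$$

Its least eigenvalue is $\mu^2$, with eigenvector $(y,-y,\tau y)$.

We have $x^\top(N_0-\mu^2I)x=\Omega(\|x-x_ry\|^2)$. On the hyperplane $x^1_r=0$, the form of $N_1-\mu^2I$ therefore controls $\|x^1\|^2$, then $(x^2_r)^2$ and $(x^3_r)^2$, and then $\|x^2\|^2$ and $\|x^3\|^2$. By the min–max principle, the second eigenvalue of $N_1$ is $\Omega(1)$.

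Choose a constant integer $c_1$ such that the second eigenvalue of $c_1N_1$ is at least $k$, and put

$$N=c_1N_1\oplus\operatorname{diag}(1,\dots,k-1).$$

This is a positive semidefinite integer matrix of order $\nu=\Theta(m)$. Its absolute row sums are at most a constant integer $B$.

*Step 2: a regular graph.* Write $J$ for an all-ones matrix, and put

$$T=\begin{pmatrix}0&1&1\\1&1&0\\1&0&1\end{pmatrix},\qquad E=J-T,\qquad w=(2,-1,-1)^\top.$$

Then $Tw=-w$ and $Ew=w$. The other eigenvalues of $T$ are $1$ and $2$.

Let $\sigma=16B+4$. For $0\le j<\sigma$, let $R_j$ be the adjacency matrix of a $j$-regular graph on $\sigma$ nodes, not necessarily connected. We define a matrix $X$ with $\nu\times\nu$ blocks, each of order $3\sigma$.

For $i\ne j$, block $(i,j)$ is $E\otimes R_{3N_{ij}}$ if $N_{ij}\ge0$, and $T\otimes R_{3|N_{ij}|}$ otherwise. In block row $i$, these blocks contribute a row sum $3\rho_i$, where $\rho_i\ge0$ is an integer and $N_{ii}+\rho_i\le2B$. Block $(i,i)$ is

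$$T\otimes(J-I-R_{N_{ii}+\rho_i})+E\otimes R_{2N_{ii}+2B-\rho_i}.$$

The matrix $X$ is a symmetric 0/1 matrix with zero diagonal, and every row sum equals $2(\sigma-1)+2B$. For every $x\in\mathbb R^\nu$,

$$X(x\otimes w\otimes\mathbf 1)=\big((3N+(2B-\sigma+1)I)x\big)\otimes w\otimes\mathbf 1.$$

This gives $\nu$ eigenvalues, each at most $-11B-3$.

The matrix $X-I\otimes T\otimes(J-I)$ has absolute row sums at most $10B$. All but $\nu$ eigenvalues of $I\otimes T\otimes(J-I)$ are at least $-2$. By Weyl's inequality, the remaining eigenvalues of $X$ are at least $-10B-2$.

Take the complementary graph, with adjacency matrix $J-I-X$ and $n=3\sigma\nu$ nodes. It is regular of degree $n'=n-O(1)$, and hence connected. On $\mathbf 1^\perp$ its Laplacian is $I+(I+X)/n'$. Its lowest nontrivial eigenvalues are therefore an increasing affine image of those of $N$, which gives the stated simplicity and separation.

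The vectors $u_1,\dots,u_k$ are proportional to $x\otimes w\otimes\mathbf 1$. Here $x=(y,-y,\tau y,0)$ for $u_1$, and $x$ is a coordinate vector of the diagonal summand for the others. In each case $x$ has more positive than negative entries. So $x\otimes w\otimes\mathbf 1$ has more negative than positive entries, and no permutation negates it.

Finally, let $\Pi$ exchange the nodes belonging to the first two copies of $N_0$. It fixes $u_2,\dots,u_k$, and

$$\|\Pi u_1+u_1\|\le2\tau=2^{-\Omega(n^2)}.\qquad∎$$

## B Related Work

### B.1 Canonicalization

Canonicalizability and MAP were introduced in [2] and developed in [1], which are the closest earlier works. Hordan, Dym and Seppelt [4] give a complete joint canonicalization for simple spectra, based on exact comparisons of eigenvector entries. Dym, Lawrence and Siegel [5] rule out continuous canonicalizations by topological arguments, which do not locate the discontinuities relative to a discrete family of inputs. Huang et al. [6] address the instability of positional encodings caused by nearby eigenvalues. Item 1 of Theorem 3.2 shows that our obstruction is independent of that cause.

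### B.2 Small Quantities in Integer Matrices

The proof of Theorem 3.1 is a resultant argument of the classical Liouville–Mahler type [8]. Raising an exponentially small number to a linear power is the idea behind Mignotte's polynomials [9]. Abrams et al. [7] realize those polynomials by non-symmetric integer matrices, and obtain eigenvalue gaps $2^{-\Omega(n^2)}$. Alon and Vu [10] construct 0/1 matrices whose inverses have entries $n^{\Theta(n)}$. Lemma 4.1(b) reaches this order with the additional control (S2) that our proof needs. Tait and Tobin [11] determine the graphs with the largest ratio between entries of the Perron vector, which is also $n^{\Theta(n)}$.

### B.3 Graph Constructions

Representing a signed matrix by a two-sheeted lift is standard [12]. The suppression of transmission by side branches is known in physics as Fano antiresonance [13]. Preserving an eigenvalue by identifying nodes, or by joining graphs through nodes where the eigenvector vanishes, is also a known technique [14, 15].
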